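# Limit laws and correlations of rare variants in general species sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a two parameter Poisson–Dirichlet prior, the frequency counts of the rare variants have one of two limits: independent Poisson variables, or a random multiple of a fixed sequence. We determine what replaces these limits under an arbitrary prior on discrete distributions. Suppose that all the counts converge jointly in law, either unnormalized or after division by a common diverging sequence. Apart from limits made of singletons only, the possible limits correspond bijectively to the laws of self-similar point processes and random measures. The Poisson–Dirichlet forms are singled out by independence across one abundance threshold and by proportionality of two counts. We also find all limits of the covariance matrix under a common diverging normalization for which the doubletons keep a positive variance. Finally, a limit law is unaffected by the data under every prior that produces it, up to sample sizes of logarithmic density zero, if and only if its self-similar measure is weakly mixing.

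*AMS subject classifications:* 60G09, 60G57, 62F15

*Keywords:* Bayesian nonparametric inference; Exchangeable random partition; Rare variant; Self-similar random measure; Species sampling problem; Weak mixing

## 1. Introduction

In a species sampling problem the composition of a population is unknown, and the Bayesian approach describes it by a random probability measure $\tilde P=\sum_{i\ge1}p_i\delta_{\hat X_i}$. The masses $p=(p_i)$ are nonnegative and add up to one. The labels $\hat X_i$ are drawn from a diffuse distribution, independently of each other and of $p$. The data follow the model

$$
X_i\mid\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P\sim\Pi. \tag{1}
$$

By a prior we mean any law $\Pi$ of this kind. Let $M_{l,n}$ be the number of species seen exactly $l$ times in $(X_1,\dots,X_n)$. For an abundance threshold $\tau$, the rare variants are the species counted by $M_{1,n},\dots,M_{\tau,n}$.

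Following Joyce and Tavaré [12] and Favaro et al. [7], Cesari et al. [5] obtained the joint prior and posterior laws of these counts under Gibbs-type priors. They also studied their correlations and built credible intervals from their asymptotics. Under the two parameter Poisson–Dirichlet prior with parameters $(\alpha,\theta)$, the asymptotics take two forms. For $\alpha=0$,

$$
(M_{l,n})_{l\ge1}\xrightarrow{w}(Y_l)_{l\ge1},\qquad Y_l\text{ independent Poisson variables with means }\theta/l, \tag{2}
$$

see Arratia et al. [1]. For $\alpha\in(0,1)$ there is a positive random variable $W$ such that

$$
n^{-\alpha}(M_{l,n})_{l\ge1}\xrightarrow{w}\Big(W\,\frac{\alpha(1-\alpha)_{(l-1)}}{l!}\Big)_{l\ge1}, \tag{3}
$$

where $(x)_{(k)}$ is the rising factorial; see Pitman [16]. Conditioning on an initial sample leaves (2) unchanged, and in (3) it changes only the law of $W$. To interpret inferences based on these formulae, one needs to know which of their features follow from exchangeability and which are put there by the prior.

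Most earlier work derives a limit from assumptions on the masses. Karlin [13], Gnedin et al. [8] and Schweinsberg [18] treat power laws, and Gnedin et al. [10] obtain Gaussian limits for certain regenerative partitions. For the Bernoulli sieve, Gnedin et al. [9] represent the limit as a Poisson sample from a self-similar point process; this construction reappears in our Theorem 1. The closest classification result is due to Barbour and Gnedin [2]. For nonrandom masses with diverging variances, they show that convergence of the correlations requires regular variation, and they identify the limits.

In this paper we solve the classification problem for random masses, under a normalization common to all the counts. We describe all joint limits without centering, and we show that each is produced by some prior. Within this class, the forms (2) and (3) are characterized by their dependence structure. We then find all limiting covariance matrices, assuming that the normalization diverges and that the limiting variance of the doubletons is positive. The one parameter family of the nonrandom case is enlarged by an arbitrary spectral measure. Lastly, we show that the lasting effect of a sample on the rare variants is governed by the ergodic properties of the limit.

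Section 2 contains the results on prior limit laws and covariances, and Section 3 deals with posterior limits. Section 4 draws consequences for credible intervals and correlations. All proofs are in the Appendix.

## 2. Limit laws for exchangeable random partitions

Write $\mathbf M_n=(M_{1,n},M_{2,n},\dots)$. Convergence in law of such sequences means joint convergence of the first $\tau$ coordinates for every $\tau$. We consider positive normalizing constants with either $a_n\equiv1$, the *discrete case*, or $a_n\to\infty$, the *continuous case*. Set

$$
\pi_l(x)=\frac{x^le^{-x}}{l!},\qquad q_l(z)=\frac{(1-z)_{(l-1)}}{l!}.
$$

For $\alpha\in[0,1)$, $c>0$ and a measure $\Lambda$ on $(0,\infty)$, let $(\Theta_c\Lambda)(B)=c^{-\alpha}\Lambda(B/c)$. We call a random measure $\Lambda$ *$\alpha$-self-similar* if

$$
\int xe^{-x}\Lambda(dx)<\infty\ \text{ a.s.},\qquad \Theta_c\Lambda\overset d=\Lambda\ \text{ for all }c>0 .
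$$

The second condition says that $x^\alpha\Lambda(dx)$ is stationary in the variable $\log x$.

If $\Lambda=\sum_i\delta_{x_i}$ is a point process, possibly with multiple points, its *Poisson sample* is the sequence $Y_l=\#\{i:N_i=l\}$, $l\ge1$. Here the $N_i$ are, given $\Lambda$, independent Poisson variables with means $x_i$.

**Theorem 1.** *Let $\Pi$ be any prior. Suppose that $\mathbf M_n/a_n\xrightarrow{w}\mathbf Y$, where $\mathbf Y$ has finite coordinates and is not almost surely zero.*

(i) *In the discrete case, $\mathbf Y$ is distributed as the Poisson sample of a $0$-self-similar point process $\Lambda$.*

(ii) *In the continuous case, $(a_n)$ is regularly varying with some index $\alpha\in[0,1]$. If $\alpha=1$, then $Y_l=0$ for all $l\ge2$. If $\alpha<1$, there is an $\alpha$-self-similar random measure $\Lambda$ such that*

$$
\mathbf Y\overset d=\Big(\int\pi_l\,d\Lambda\Big)_{l\ge1}. \tag{4}
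$$

*In* (i), *and in* (ii) *with $\alpha<1$, the law of $\Lambda$ is determined by that of $\mathbf Y$, and $a_n^{-1}\sum_i\delta_{np_i}$ converges vaguely in law to $\Lambda$.*

*Conversely, every law described in* (i) *or* (ii), *with $Y_1\ge0$ arbitrary when $\alpha=1$, is the limit under some prior. In* (4) *one may prescribe any sequence $a_n\to\infty$ that is regularly varying with index $\alpha$.*

We call $\Lambda$ the *directing measure* of the limit. It plays for rare variants the role that the ranked masses play in the representation of Kingman [14]. The way self-similarity arises goes back to Lamperti [15].

**Example 1.** The limit (2) is directed by the Poisson process with intensity $\theta\,dx/x$. The limit (3) is directed by $W\alpha x^{-1-\alpha}dx/\Gamma(1-\alpha)$, each realization of which is fixed by every $\Theta_c$.

Although the class of limits is large, a single assumption on dependence recovers these examples.

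**Theorem 2.** *Let $\mathbf Y$ be as in Theorem 1.*

(i) *In the discrete case, suppose that for one $r\ge1$ the vector $(Y_1,\dots,Y_r)$ is independent of $(Y_{r+1},Y_{r+2},\dots)$. Then $\mathbf Y$ has the law* (2) *for some $\theta>0$.*

(ii) *No finite set of counts identifies* (2). *For every $\tau\ge1$ and $\theta>0$ there is a prior, in the discrete case, whose limit agrees in law with* (2) *in its first $\tau$ coordinates but not as a whole.*

(iii) *In the continuous case,*

$$
\mathbb E[Y_{l+1}\mid Y_l]=\frac{l-\alpha}{l+1}\,Y_l,\qquad l\ge1. \tag{5}
$$

*If $Y_l=cY_k$ almost surely for one pair $k<l$ and a constant $c$, then $Y_j=Y_1q_j(\alpha)$ almost surely for all $j$.*

Thus the proportions in (3) hold in conditional mean for every continuous limit, and they hold exactly as soon as one of them is nonrandom.

We turn to second moments, for which no convergence in law is assumed. For $\beta\in[0,1]$ put

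$$
\Sigma_{kl}(\beta)=\mathbb 1_{\{k=l\}}q_l(\beta)-\binom{k+l}{k}2^{\beta-k-l}q_{k+l}(\beta).
$$

For $\beta<1$ these are, up to a factor, the limiting covariances for nonrandom regularly varying masses [2,13].

**Theorem 3.** *Let $\Pi$ be any prior and let $v_n\to\infty$. Suppose that $\operatorname{Cov}(M_{k,n},M_{l,n})/v_n$ has a finite limit $G_{kl}$ for all $k,l\ge1$, and that $G_{22}>0$. Then $(v_n)$ is regularly varying with index $2H$ for some $H\in[0,1]$, and*

$$
G_{kl}=\kappa\,\Sigma_{kl}(2H)+\int_{\mathbb R}q_k(H+\mathrm i\omega)\,q_l(H-\mathrm i\omega)\,\sigma(d\omega). \tag{6}
$$

*Here $\kappa\ge0$, the first term is absent if $H>1/2$, and $\sigma$ is a finite symmetric measure with finite moments of all orders.*

*Conversely, for every such $(H,\kappa,\sigma)$ the matrix* (6) *is the limit for some prior and some $v_n\to\infty$.*

The first term of (6) is the sampling variability given the masses, and the second is the variability contributed by the prior. Nonrandom masses give $\sigma=0$. The covariance of the limit (3) corresponds to $H=\alpha$, $\kappa=0$ and $\sigma$ concentrated at zero.

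The next result explains why Theorem 1 is stated without centering. If centering is allowed and moments need not converge, exchangeability places no restriction on the limit.

**Proposition 1.** *For every probability law on $\mathbb R^{\mathbb N}$ and every $H\in(0,1)$, there are a prior and constants $b_{l,n}$ such that $\big((M_{l,n}-b_{l,n})/n^H\big)_{l\ge1}$ converges to that law.*

## 3. Posterior analysis of the limit laws

Fix an initial sample of size $n$ whose partition has prior probability $\varrho>0$. As in [5], let $\mathbf M^{(n)}_m$ have the conditional law of $\mathbf M_{n+m}$ given this sample. We let $m\to\infty$.

The maps $\Theta_{e^s}$, $s\in\mathbb R$, form a flow that preserves the law of $\Lambda$. We call $\Lambda$ *ergodic* if all bounded invariant functionals are almost surely constant. We call it *weakly mixing* if, for every bounded real functional $g$,

$$
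\lim_{T\to\infty}\frac1T\int_0^T\operatorname{Cov}\big(g(\Lambda),g(\Theta_{e^s}\Lambda)\big)^2ds=0 .
$$

A set $J\subset\mathbb N$ has *logarithmic density zero* if $\sum_{m\in J,\,m\le N}1/m=o(\log N)$.

**Theorem 4.** *Let $\Pi$ satisfy the assumptions of Theorem 1, with $\alpha<1$ in the continuous case, and let $\Lambda$ be the directing measure.*

(i) *Suppose that $\mathbf M_m^{(n)}/a_m$ converges in law. Then the law of the directing measure of its limit has a density with respect to the law of $\Lambda$. This density is at most $1/\varrho$ and is invariant under the flow. In particular, the limit is $\mathbf Y$ if $\Lambda$ is ergodic.*

(ii) *If $\Lambda$ is weakly mixing, then $\mathbf M_m^{(n)}/a_m\xrightarrow{w}\mathbf Y$ as $m\to\infty$ outside a set of logarithmic density zero.*

(iii) *If $\Lambda$ is not weakly mixing, there are a prior with the same normalization and the same limit $\mathbf Y$, and an initial sample, for which the conclusion of* (ii) *fails.*

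Part (i) accounts for both posterior limits in Corollary 4 of [5]. The Poisson process directing (2) is ergodic, so data cannot alter it. In (3) the invariant functionals are the functions of $W$, so the posterior reweights $W$ and nothing else.

## 4. Illustrations

### 4.1. Asymptotic credible intervals

The intervals of [5] for the number of rare variants come from the posterior law of $W$. Their dependence on the data is not a consequence of power law growth.

To see this, let $\alpha\in(0,1)$, let $g$ be a stationary Ornstein–Uhlenbeck process, and put

$$
\Lambda(dx)=e^{g(\log x)}x^{-1-\alpha}dx .
$$

By Theorem 1 this is the directing measure for some prior with $a_n=n^\alpha$. The rare variants then have the same growth rate as in (3), and their limits have means in the same proportions. However, $\Lambda$ is mixing. By Theorem 4(ii), whatever the initial sample, $m^{-\alpha}\sum_{l\le\tau}M_{l,m}^{(n)}$ has the same nondegenerate limit as it had a priori, outside a set of logarithmic density zero.

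A different behavior occurs for

$$
\Lambda(dx)=\{1+\cos(\log x+U)\}\,x^{-1-\alpha}dx,
$$

with $U$ uniform on $[0,2\pi]$. This measure is ergodic but not weakly mixing. By parts (i) and (iii) of Theorem 4, there is a prior under which the normalized rare variants have a limit law, although for some initial sample they have no posterior limit law.

### 4.2. Correlation

Cesari et al. [5] found both signs for the correlation between singletons and doubletons, and its value is $-1$ at $n=2$. Theorem 3 gives the exact range of its limits.

**Corollary 1.** *Under the assumptions of Theorem 3, $\operatorname{Corr}(M_{1,n},M_{2,n})$ converges. As the prior varies, the set of its limits is*

$$
\big[-\sqrt{2/39},\,1\big].
$$

They also observed stronger correlations between nearby frequencies than between distant ones. This depends on the prior. For $H<1$, $\kappa=0$ and $\sigma$ concentrated on $\{-\omega,\omega\}$, formula (6) gives

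$$
\lim_{n\to\infty}\operatorname{Corr}(M_{k,n},M_{l,n})=\cos\Big(\sum_{j=k}^{l-1}\arctan\frac{\omega}{j-H}\Big),\qquad k<l.
$$

For large $\omega$ the singletons are almost uncorrelated with the doubletons, and almost perfectly correlated with the species seen five times.

## Appendix

We begin with estimates that hold uniformly in the masses. A subscript $p$ denotes conditioning on $p$. Constants $C$ may depend on the orders of the counts involved, but not on $p$ or on the sample size.

Put $\Phi_l(u)=\sum_i\pi_l(up_i)$. Direct calculation and the Cauchy–Schwarz inequality give

$$
\sum_ll\Phi_l(u)=u,\qquad u\Phi_l'=l\Phi_l-(l+1)\Phi_{l+1},\qquad \Phi_{l+1}^2\le2\Phi_l\Phi_{l+2}. \tag{A.1}
$$

In particular $|\Phi_l'|\le1$.

**Lemma 1.** *One has $|\mathbb E_pM_{l,n}-\Phi_l(n)|\le1$ and*

$$
\begin{aligned}
\operatorname{Cov}_p(M_{k,n},M_{l,n})={}&\mathbb 1_{\{k=l\}}\Phi_l(n)-\binom{k+l}k2^{-k-l}\Phi_{k+l}(2n)\\
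&+O\Big(1+\frac{(\Phi_k+\Phi_{k+1})(n)\,(\Phi_l+\Phi_{l+1})(n)}n\Big).
\end{aligned} \tag{A.2}
$$

*Consequently $\operatorname{Var}_pM_{l,n}\le C(1+\Phi_l(n))$. Moreover, if $N$ is an independent Poisson variable with mean $u$, then*

$$
\mathbb P_p\big[M_{l,\lfloor u\rfloor}\ne M_{l,N}\text{ for some }l\le\tau\big]\le Cu^{-1/3}(1+\Phi_1(u/4)). \tag{A.3}
$$

**Proof.** The binomial $(n,p_i)$ and Poisson $(np_i)$ laws are within total variation distance $p_i$ (Barbour and Hall [3]). Summing over $i$ gives the first claim. It also shows that the terms of the covariance involving a single species add up to the first line of (A.2), with error $O(1)$.

Consider two distinct species with masses $x/n$ and $y/n$. Put $b=(1-x/n)(1-y/n)$ and $j=n-k-l$, which we may assume positive. The covariance of the indicators that their frequencies are $k$ and $l$ is

$$
\frac{x^ky^l}{k!\,l!}\Big\{\big(1+O(n^{-1})\big)\Big(b-\frac{xy}{n^2}\Big)^j-\big(1+O(n^{-1})\big)\,b^j\Big(1-\frac xn\Big)^l\Big(1-\frac yn\Big)^k\Big\}.
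$$

Since $b^{j-1}\le Ce^{-x-y}$, its absolute value is at most $Cn^{-1}x^ky^l(1+x)(1+y)e^{-x-y}$. Summation proves (A.2), and (A.1) gives the variance bound.

Finally, $|N-\lfloor u\rfloor|>u^{2/3}$ has probability $O(u^{-1/3})$. The $j$th observation changes one of the first $\tau$ counts with probability at most $\sum_{l\le\tau+1}l\,\mathbb E_pM_{l,j}/j$. For $u/2\le j\le2u$ this is at most $C(1+\Phi_1(u/4))/u$. A union bound gives (A.3). □

Let $\mathcal C$ be the Polish space of completely monotone functions on $(0,\infty)$, with locally uniform convergence. Each $f\in\mathcal C$ has a unique representation

$$
f(t)=d+\int xe^{-tx}\Lambda(dx),\qquad d\ge0.
$$

Convergence in $\mathcal C$ is the same as pointwise convergence. It implies convergence of all derivatives, and weak convergence on $[0,\infty)$ of the finite measures $d\delta_0+xe^{-x/2}\Lambda(dx)$. A family of random elements of $\mathcal C$ is tight if its values at each $t>0$ are tight. The flow acts by $(\Theta_cf)(t)=c^{1-\alpha}f(ct)$, with $\alpha=0$ in the discrete case.

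With $a(u)=a_{\lfloor u\rfloor}$, define

$$
f_u(t)=\frac{\Phi_1(tu)}{t\,a(u)},\qquad\text{so that}\qquad f_{cu}(t)=\frac{a(u)}{a(cu)}\,c\,f_u(ct). \tag{A.4}
$$

This function corresponds to $d=0$ and $\Lambda=a(u)^{-1}\sum_i\delta_{up_i}$.

We attach a sequence $\mathbf Y(f)$ to $f$ as follows. In the continuous case, $Y_l(f)=(-1)^{l-1}f^{(l-1)}(1)/l!$. In the discrete case we work in the closed subset of $\mathcal C$ on which $\Lambda$ is a point measure, and $\mathbf Y(f)$ is the Poisson sample of $\Lambda$ with an independent Poisson $(d)$ number of singletons added.

For $F(\mathbf y)=\prod_{l\le\tau}s_l^{y_l}$ with $s_l\in(0,1]$, put $\tilde F(f)=\mathbb EF(\mathbf Y(f))$. This is a bounded continuous function of $f$. In the discrete case, continuity follows from

$$
\tilde F(f)=\exp\Big\{-(1-s_1)d+\int\log(1-w)\,d\Lambda\Big\},\qquad w=\sum_{l\le\tau}(1-s_l)\pi_l. \tag{A.5}
$$

**Lemma 2.** *Suppose that $(f_u)$ is tight as $u\to\infty$.*

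(i) *For every $F$ as above, $\mathbb E_pF(\mathbf M_{\lfloor u\rfloor}/a(u))-\tilde F(f_u)\to0$ in probability.*

(ii) *Let $u_j\to\infty$, and suppose that $\mathbf M_{\lfloor Tu_j\rfloor}/a(Tu_j)\xrightarrow w\mathbf Y$ for each $T=1,2,4,\dots$. Then $f_{u_j}$ converges in law, and the limit law depends only on that of $\mathbf Y$. In the discrete case the limit has $d=0$, and vaguely*

$$
\sum_lY_l\,\delta_{l/T}\xrightarrow w\Lambda\qquad\text{as }T=2^k\to\infty. \tag{A.6}
$$

**Proof.** Part (i) follows from Lemma 1, by Chebyshev's inequality in the continuous case and by (A.3) in the discrete case.

For (ii), let $f$ be any limit point in law. In the continuous case, (i) gives $\mathbf Y(f)\overset d=\mathbf Y$. The map $f\mapsto\mathbf Y(f)$ is continuous, and it is injective by analyticity. Hence the law of $f$ is determined.

In the discrete case, (i) and (A.4) give $\mathbf Y(\Theta_Tf)\overset d=\mathbf Y$ for each $T$. The first coordinate dominates a Poisson $(Td)$ variable, so $d=0$.

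Condition on $\Lambda=\sum_i\delta_{x_i}$, let $N_i$ be Poisson with mean $Tx_i$, and let $\varphi$ be continuous with support in $[b,c]\subset(0,\infty)$. Markov's inequality gives

$$
\mathbb P\big[N_i/T\in[b,c]\big]\le\min\{x_i/b,\ e^{T(c-x_i/2)}\}.
$$

For $T\ge1$ the right side is bounded by a summable sequence that does not depend on $T$. By the law of large numbers and dominated convergence, $\sum_i\varphi(N_i/T)\to\sum_i\varphi(x_i)$ in conditional mean. This proves (A.6), which determines the law of $\Lambda$. □

The next lemma turns a measure into a population.

**Lemma 3.** *Let $\nu$ be a random measure on $(0,1]$ with $\int x\,\nu(dx)<\infty$ almost surely. There are random masses $p$ such that $\sup_u|\Phi_l(u)-\int\pi_l(ux)\nu(dx)|$ is almost surely finite, and is at most $2$ if $\int x\,\nu(dx)\le1$. If $\nu$ is a point measure, the masses are its points, with finitely many exceptions.*

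**Proof.** Choose numbers $p_i$ with $\#\{i:p_i\ge x\}=\lfloor\nu[x,1]\rfloor$ for $x>0$. Their sum is at most $\int x\,\nu(dx)$. Integration by parts bounds the difference in the statement by the total variation of $\pi_l$, which is less than one. Delete as few of the largest $p_i$ as needed to make the sum at most one, and give any remaining mass to one new species. □

**Proof of Theorem 1.** By Lemma 1 and Chebyshev's inequality, $\Phi_l(u)/a(u)$ is tight for each $l$. In the discrete case this makes $(f_u)$ tight. Lemma 2 gives $f_u\xrightarrow wf$ with $d=0$, and (A.4) gives $\Theta_cf\overset d=f$. This proves (i).

In the continuous case, Lemma 1 gives $(\Phi_l(u)/a(u))_l\xrightarrow w\mathbf Y$. By (A.1), $Y_1=0$ implies $\mathbf Y=0$, so $\mathbb P[Y_1>0]>0$. For $1\le t\le2$, Jensen's inequality yields

$$
\Phi_1(tu)\ge\Phi_1(u)\exp\{-2\Phi_2(u)/\Phi_1(u)\}.
$$

For some $\varepsilon>0$ and all large $u$, the right side exceeds $\varepsilon a(u)$ with probability at least $\varepsilon$. Since $\Phi_1(tu)/a(tu)$ is tight, $a(u)\le Ca(tu)$ uniformly in $t\in[1,2]$. By iteration, $f_u(t)$ is tight for every $t<1$, and then for every $t$ by monotonicity. Lemma 2 now gives $f_u\xrightarrow wf$.

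We have $\Phi_1(cu)/a(u)\xrightarrow wcf(c)$ and $\Phi_1(cu)/a(cu)\xrightarrow wf(1)$, and neither limit is almost surely zero. By convergence of types, $a(cu)/a(u)$ has a finite positive limit for every $c>0$. Hence $a$ is regularly varying [4, Theorem 1.4.1], with index $\alpha\ge0$ because $a\to\infty$. By (A.4), $f\overset d=c^{1-\alpha}f(c\,\cdot)$.

Since $f$ is nonincreasing, $\alpha>1$ would force $f=0$, and $\alpha=1$ forces $f$ to be constant. If $\alpha<1$, then $d\overset d=c^{1-\alpha}d$ gives $d=0$. This proves (ii). In both cases $f_u\xrightarrow wf$ contains the stated vague convergence.

For the converse, let $\Lambda$ be self-similar and let $f$ be its transform. We construct masses such that

$$
f_u(t)-(\Theta_uf)(t)\to0\quad\text{in probability, for every }t>0. \tag{A.7}
$$

Then $f_u\xrightarrow wf$, and Lemma 2(i) gives the required limit. Lemma 2(ii) then also shows that the limit determines the law of $\Lambda$. In the discrete case it suffices to apply Lemma 3 to the restriction of $\Lambda$ to $(0,1]$.

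In the continuous case we use Tanny's theorem [19]: for a nonnegative stationary sequence $(\xi_k)$, $\limsup_k\xi_k/k$ is almost surely $0$ or $\infty$. The sequence $z_k=2^{-\alpha k}\Lambda(2^{-k-1},2^{-k}]$ is stationary, and $\sum_{k\ge0}2^{-(1-\alpha)k}z_k<\infty$. Taking $\xi_k=\log^+z_k$, we get $\xi_k=o(k)$. Therefore

$$
\int_{(0,1]}x^{1-\varepsilon}\Lambda(dx)<\infty\quad\text{a.s., for }0<\varepsilon<1-\alpha. \tag{A.8}
$$

Write $a(u)=u^\alpha L(u)$. Potter's bounds [4, Theorem 1.5.6] give $L(u/x)/L(u)\le C\max(x^\varepsilon,x^{-\varepsilon})$ for $u\ge1$ and $x\le u$. By (A.8), Lemma 3 applies to $\nu(dx)=L(1/x)\Lambda(dx)$ on $(0,1]$, and it gives

$$
f_u(t)=\int_{(0,u]}xe^{-tx}\,\frac{L(u/x)}{L(u)}\,(\Theta_u\Lambda)(dx)+o(1)\quad\text{a.s.}
$$

Since $\Theta_u\Lambda\overset d=\Lambda$, dominated convergence and (A.8) prove (A.7).

For $\alpha=1$, take $\nu(dx)=Y_1(x\log x)^{-2}dx$ on $(0,e^{-1}]$ and $a_n\sim n/\log n$. Then $\Phi_1(n)/a_n\to Y_1$ and $\Phi_l(n)/a_n\to0$ for $l\ge2$. Lemma 1 concludes. □

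**Proof of Theorem 2.** We use one observation twice. If $g$ is a bounded stationary process with $C^1$ paths and $g'$ has a deterministic bound on one side, then Fubini's theorem gives $\mathbb Eg'(0)=\mathbb E[g(1)-g(0)]=0$.

(i) Fix $\tau\ge r+2$ and $s_1,\dots,s_\tau\in(0,1)$, and put $s_0=s_{\tau+1}=1$. With $w$ as in (A.5), let $g(t)=\prod_i(1-w(e^tx_i))$, where the $x_i$ are the points of $\Lambda$. Differentiation gives

$$
g'(0)=\sum_{l=1}^{\tau+1}l\,\frac{s_l-s_{l-1}}{s_l}\,\mathbb E[Y_lF(\mathbf Y)\mid\Lambda].
$$

The terms with $l\le\tau$ are bounded and the last term is nonnegative. Hence all the terms are integrable, and

$$
\sum_{l=1}^{\tau+1}l(s_l-s_{l-1})D_l=0,\qquad D_l=\frac{\mathbb E[Y_lF(\mathbf Y)]}{s_l\,\mathbb EF(\mathbf Y)}. \tag{A.9}
$$

By independence, $D_l$ depends only on $s_1,\dots,s_r$ when $l\le r$, and only on $s_{r+1},\dots,s_\tau$ when $l>r$. The only term of (A.9) involving both groups of variables is $-(r+1)s_rD_{r+1}$. Comparing two values of $s_r$ shows that $D_{r+1}$ is constant.

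Now $D_{r+1}=\partial\log\mathbb EF(\mathbf Y)/\partial s_{r+1}$, and $\tau$ is arbitrary. So $Y_{r+1}$ is Poisson and independent of all the other coordinates, and the hypothesis holds with $r+1$ in place of $r$. By induction, the $Y_l$ with $l>r$ are independent Poisson variables, with means $\theta_l/l$ say.

For $r<l\le\tau$ the coefficient of $s_l$ in (A.9) is $\theta_l-\theta_{l+1}$, so all these $\theta_l$ have a common value $\theta$. By (A.6), $\Lambda$ is the Poisson process with intensity $\theta\,dx/x$. Its Poisson sample has the law (2).

(ii) We modify a Poisson process inside blocks, in the spirit of Shepp's example reported by Goldman [11]. Let $\varphi\ge0$ be a nonzero smooth symmetric function with compact support in $(1,2)^2$, and set

$$
h=\partial_x\partial_y(\partial_x-\partial_y)^{2\tau+2}\varphi .
$$

Take the Poisson process with intensity $\theta\,dx/x$ on $[1,2)$. On the event that it has exactly two points, add $\varepsilon h$ to their joint density. For small $\varepsilon>0$ this defines a point process. Its intensity is unchanged, because $h$ has zero marginals.

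Let $\xi_k$, $k\in\mathbb Z$, be independent copies of this process, and let $U$ be an independent uniform variable on $[0,1]$. The union $\Lambda$ of the configurations $2^{k+U}\xi_k$ is $0$-self-similar.

For every $c>0$, the function $w'(cx)w'(cy)$ is $e^{-c(x+y)}$ times a polynomial of degree at most $2\tau$. It is therefore annihilated by $(\partial_x-\partial_y)^{2\tau+2}$, and integration by parts gives

$$
\iint h(x,y)\,(1-w(cx))(1-w(cy))\,dx\,dy=0 .
$$

Given $U$, each block thus contributes to $\mathbb EF(\mathbf Y)$ the same factor as in the Poisson case. So $(Y_1,\dots,Y_\tau)$ has the law in (2).

On the other hand, sum $x/y$ over the ordered pairs of distinct points with $x\in[1,2)$ and $1/2<x/y<2$. The expectation of this sum differs from its Poisson value by a positive multiple of

$$
\iint h(x,y)\,\frac xy\,dx\,dy=-(2\tau+3)!\iint\varphi(x,y)\,y^{-2\tau-4}dx\,dy\ne0 .
$$

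Hence $\Lambda$ is not Poisson, and the claim follows from Theorem 1.

(iii) The case $\alpha=1$ is immediate. For $\alpha<1$, the processes $Z_l(s)=\int\pi_l\,d(\Theta_{e^s}\Lambda)$ are nonnegative, smooth and jointly stationary. With $\partial=d/ds$, they satisfy

$$
Z_l'=(l-\alpha)Z_l-(l+1)Z_{l+1},\qquad Z_l=q_l(\alpha+\partial)Z_1 .
$$

Let $\Psi$ have a continuous, nonnegative, compactly supported derivative. The derivative of $\Psi(Z_l)$ is bounded above, so $\mathbb E[\Psi'(Y_l)\{(l-\alpha)Y_l-(l+1)Y_{l+1}\}]=0$. This is (5).

Suppose that $Y_l=cY_k$. By stationarity and continuity, almost every path solves $(q_l-cq_k)(\alpha+\partial)Z_1=0$, a linear equation of order $l-1$ with constant coefficients. By Poincaré's recurrence theorem its state vector is recurrent. The Jordan decomposition then shows that $Z_1$ is a finite sum of terms $c_\omega e^{\mathrm i\omega s}$, with $\omega$ real and $q_l(\alpha+\mathrm i\omega)=cq_k(\alpha+\mathrm i\omega)$.

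A nonnegative sum of this kind that is not identically zero has a positive constant term, so $\omega=0$ is a solution. Since $|q_l(\alpha+\mathrm i\omega)/q_k(\alpha+\mathrm i\omega)|$ is strictly increasing in $|\omega|$, it is the only one. Thus $Z_1$ is constant in $s$, and $Y_j=q_j(\alpha)Y_1$. □

The converse part of Theorem 3 and Proposition 1 rest on the following construction.

**Lemma 4.** *Let $H\in[0,1]$ and $\kappa\ge0$, with $\kappa=0$ if $H>1/2$. Let $Z_1,Z_2,\dots$ be real stationary processes, each a finite sum $\sum c_\omega e^{\mathrm i\omega s}$ with nonrandom frequencies and bounded random coefficients. Then there are random masses, a function $A(s)=e^{Hs}s^\gamma\to\infty$, nonrandom functions $b_l$ and a random index $k(s)$ such that, as $s\to\infty$,*

$$
\frac{b_l(s)}{A(s)^2}\to\kappa q_l(2H),\qquad
\frac{\Phi_l(e^s)-b_l(s)}{A(s)}-\big(q_l(H+\partial)Z_{k(s)}\big)(s)\to0\ \text{ in }L^2 .
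$$

*The index $k(s)$ is independent of the $Z_k$, and it is bounded below by a nonrandom function tending to infinity. If $\kappa=0$ and $0<H<1$, then $\gamma=0$.*

**Proof.** For a measure $\nu$ put $R(r)=\int_{(0,e^{-r}]}x\,\nu(dx)$. Integration by parts for $l=1$, followed by differentiation in $s$, gives

$$
\int\pi_l(e^sx)\,\nu(dx)=\int_{\mathbb R}w_l(y)\,e^{s-y}R(s-y)\,dy,\qquad w_l=q_l(\partial)\exp(2y-e^y). \tag{A.10}
$$

Here $|w_l(y)|\le C\exp(2y-e^y/2)$, and $\int w_l(y)e^{-zy}dy=q_l(z)\Gamma(2-z)$ for $\operatorname{Re}z<2$.

We perturb the function $R_0(r)=ce^{(\beta-1)r}r^\delta$. Take $c=\kappa/\Gamma(2-\beta)$ if $\kappa>0$ and $c=1$ otherwise, and choose the exponents as follows.

| Case | $\beta$ | $\gamma$ | $\delta$ |
|---|---|---|---|
| $\kappa>0$, $H<1/2$ | $2H$ | $1$ | $2$ |
| $\kappa>0$, $H=1/2$ | $1$ | $-1$ | $-2$ |
| $\kappa=0$, $H=0$ | $0$ | $1$ | $3/2$ |
| $\kappa=0$, $0<H<1$ | any point of $(H,\min\{2H,1\})$ | $0$ | $0$ |
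| $\kappa=0$, $H=1$ | $1$ | $-3$ | $-1$ |

In each case $R_0$ eventually decreases to zero, and

$$
e^{-r}A(r)=o(|R_0'(r)|),\qquad \Gamma(2-\beta)\,e^rR_0(r)/A(r)^2\to\kappa . \tag{A.11}
$$

Let $\tilde Z_k$ be obtained from $Z_k$ by dividing each $c_\omega$ by $\Gamma(2-H-\mathrm i\omega)$. Let $B_k\ge1$ be a nonrandom bound for $|\tilde Z_j|+|\tilde Z_j'|$, $j\le k$. Take $t_k\ge B_k^8$ with $t_{k+1}\ge4t_k$, and let $\zeta_k$ be uniform on $[t_k,2t_k]$, independently of everything else. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set

$$
Z(r)=\sum_k\{\chi(r-\zeta_k)-\chi(r-\zeta_{k+1})\}\tilde Z_k(r),\qquad R(r)=R_0(r\vee t_1)+e^{-r}A(r)Z(r),
$$

where the last term is zero for $r\le t_1$.

On $[t_k,t_{k+1})$ we have $|Z|+|Z'|\le CB_k$. By (A.11), if the $t_k$ are large enough, then $R$ is nonincreasing, is at most one and tends to zero. It therefore comes from a measure $\nu$ on $(0,1]$ with $\int x\,\nu(dx)\le1$. Lemma 3 and (A.10) give masses with

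$$
\Phi_l(e^s)=b_l(s)+\int w_l(y)A(s-y)Z(s-y)\,dy+O(1),
$$

where $b_l$ is the contribution of $R_0(\cdot\vee t_1)$. By dominated convergence, $b_l(s)=\{q_l(\beta)\Gamma(2-\beta)+o(1)\}e^sR_0(s)$. This proves the first claim.

Define $k(s)$ by $\zeta_{k(s)}\le s<\zeta_{k(s)+1}$. We compare the last integral, divided by $A(s)$, with

$$
\int w_l(y)e^{-Hy}\tilde Z_{k(s)}(s-y)\,dy=\big(q_l(H+\partial)Z_{k(s)}\big)(s).
$$

Both are $O(s^{1/8})$, with a nonrandom constant. Outside an event of probability $O(s^{-1/2})$, no $\zeta_j$ lies within $\sqrt s+1$ of $s$. In that case, for $|y|\le\sqrt s$,

$$
Z(s-y)=\tilde Z_{k(s)}(s-y),\qquad A(s-y)/A(s)=e^{-Hy}\big(1+O(s^{-1/2})\big).
$$

The range $|y|>\sqrt s$ is negligible by the bound on $w_l$. The mean square difference is therefore $O(s^{-1/4})$. □

**Proof of Theorem 3.** Put $v(s)=v_{\lfloor e^s\rfloor}$ and

$$
\mu_l(s)=\mathbb E\Phi_l(e^s),\qquad B_{kl}(s)=\operatorname{Cov}(\Phi_k(e^s),\Phi_l(e^s)),
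$$

$$
D_{kl}(s)=\mathbb E\sum_i(\pi_k\pi_l)(e^sp_i)=\binom{k+l}k2^{-k-l}\mu_{k+l}(s+\log2).
$$

Let $V_{kl}=B_{kl}+\mathbb 1_{\{k=l\}}\mu_l-D_{kl}$.

We first show that $V/v\to G$. By Lemma 1, $B_{ll}=O(v)$. Dominated convergence gives $\mu_l(s)=o(e^s)$, and (A.1) gives $\mu_{l+1}^2\le2\mu_l\mu_{l+2}$. Hence, at $s=\log n$,

$$
n^{-1}\,\mathbb E\big[(\Phi_l+\Phi_{l+1})(n)^2\big]\le Cn^{-1}(v+\mu_l^2+\mu_{l+1}^2)=o(v+\mu_l).
$$

Since $\pi_l\le e^{-1}$, formula (A.2) yields $\operatorname{Var}M_{l,n}\ge(1-e^{-1})\mu_l-o(v+\mu_l)$. Thus $\mu_l=O(v)$. The law of total covariance now gives

$$
\operatorname{Cov}(M_{k,n},M_{l,n})=V_{kl}(\log n)+o(v_n). \tag{A.12}
$$

This last step uses only $B_{ll}=O(v)$ and $\mu_l=O(v)$ for all $l$. Because $|\Phi_l'|\le1$, it follows that $V(s)/v(s)\to G$ along all real $s$.

Next we prove regular variation. Define

$$
(\mathcal LB)_{kl}=(k+l)B_{kl}-(k+1)B_{k+1,l}-(l+1)B_{k,l+1}.
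$$

From $x\pi_l'=l\pi_l-(l+1)\pi_{l+1}$ we get $\mu_l'=l\mu_l-(l+1)\mu_{l+1}$, $B'=\mathcal LB$ and $D'=\mathcal LD$. Therefore

$$
V_{kl}'=(\mathcal LV)_{kl}+
\begin{cases}
-k\mu_k-(k+1)\mu_{k+1}&\text{if }l=k,\\
(k+1)\mu_{k+1}&\text{if }l=k+1,\\
0&\text{if }l\ge k+2.
\end{cases} \tag{A.13}
$$

All derivatives of the entries of $\mu$, $B$ and $V$ are thus $O(v)$. In particular $(\log V_{22})'$ is eventually bounded, so $v(s+h)$ and $v(s)$ are of the same order for $|h|\le1$. For any such entry $g$, Taylor's formula gives

$$
g'(s)=h^{-1}\{g(s+h)-g(s)\}+O(hv(s)),\qquad 0<h\le1. \tag{A.14}
$$

Consequently $g=o(v)$ implies $g'=o(v)$.

If $G_{kl}\ne0$ for some $l\ge k+2$, then $(\log|V_{kl}|)'$ converges by (A.13). Suppose instead that all these entries vanish. The equation for $V_{k,k+2}'$ then gives $G_{k+1,k+2}=0$ for $k\ge1$. The equation for $V'_{k,k+1}$ with $k\ge2$ gives in turn $\mu_l/v\to G_{ll}$ for $l\ge3$. If $G_{33}>0$, then $(\log\mu_3)'$ converges. If $G_{33}=0$, then $\mu_3=o(v)$ and $\mu_2\le(2\mu_1\mu_3)^{1/2}=o(v)$, so $(\log V_{22})'$ converges.

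In every case, a function asymptotic to a nonzero multiple of $v$ has a convergent logarithmic derivative. Hence $(v_n)$ is regularly varying. Its index $2H$ lies in $[0,2]$, because $v_n\to\infty$ and $v_n=O(n^2)$.

We now identify $G$. By (A.14), $g/v\to c$ implies $g'/v\to2Hc$. The equations for $V'_{k,k+1}$ and $V_{11}'$ then show that every $\mu_l/v$ converges. The equation for $\mu_l'$ identifies the limit as $\kappa q_l(2H)$ with $\kappa\ge0$. Since $\mu_2\ge0$, we have $\kappa=0$ if $H>1/2$.

It follows that $(V-B)/v$ converges to the first term of (6). Hence $B/v$ converges to a positive semidefinite matrix $B^*$, and $\mathcal LB^*=2HB^*$.

The polynomials $q_l(H+z)$ form a basis of $\mathbb R[z]$. Define a symmetric bilinear form by $\langle q_k(H+z),q_l(H+z)\rangle=B^*_{kl}$. Since $xq_l(x)=lq_l(x)-(l+1)q_{l+1}(x)$, the equation for $B^*$ says that $\langle zP,Q\rangle=-\langle P,zQ\rangle$ for all polynomials $P$ and $Q$. Therefore

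$$
\langle z^j,z^k\rangle=\mathrm i^{\,j-k}c_{j+k},\qquad\text{where }c_{2k}=\langle z^k,z^k\rangle\text{ and }c_{2k+1}=0 .
$$

The infinite Hankel matrix $(c_{j+k})$ is thus positive semidefinite. By Hamburger's theorem [17, Chapter 3], $(c_k)$ is the moment sequence of a measure $\sigma$ on $\mathbb R$, which we may symmetrize. Then $\langle P,Q\rangle=\int P(\mathrm i\omega)Q(-\mathrm i\omega)\,\sigma(d\omega)$, which proves (6).

For the converse, choose finitely supported symmetric measures $\sigma_k$ whose moments converge to those of $\sigma$. Apply Lemma 4 to

$$
Z_k(s)=\sum_\omega\sqrt{2\sigma_k\{\omega\}}\,\cos(\omega s+U_\omega),
$$

with independent uniform phases $U_\omega$, and put $v_n=A(\log n)^2$. The vectors $(q_l(H+\partial)Z_k)_l$ are centered, and their covariances converge to the integral in (6). So $B/v$ converges to that integral, and $\mu_l/v\to\kappa q_l(2H)$. Formula (A.12) completes the proof. □

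**Proof of Proposition 1.** Fix $k$. For a smooth function $z$, the linear map from $(z,z',\dots,z^{(k-1)})$ to $(q_l(H+\partial)z)_{l\le k}$ is invertible. Pull back the prescribed law of the first $k$ coordinates by this map, and approximate the result by the uniform law on a finite list $y_1,\dots,y_N\in\mathbb R^k$.

Divide a period into $N$ intervals of length $\eta$. On the $j$th interval, except for a final piece of length $\eta^2$, let $z$ be the polynomial of degree less than $k$ whose derivatives at the left endpoint are given by $y_j$. Interpolate smoothly on the remaining pieces. As $\eta\to0$, the law of $(z,\dots,z^{(k-1)})$ at a uniform point converges to the uniform law on the list.

Approximate $z$ in $C^k$ by a trigonometric polynomial and shift it uniformly. This gives a stationary process $Z_k$ for which the law of $(q_l(H+\partial)Z_k)_{l\le k}$ is within Prokhorov distance $1/k$ of the prescribed one.

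Apply Lemma 4 with $\kappa=0$, and put $b_{l,n}=b_l(\log n)$. Then $((\Phi_l(n)-b_{l,n})/n^H)_l$ has the required limit. Since $\mathbb E\Phi_l(n)=o(n^{2H})$, Lemma 1 allows us to replace $\Phi_l(n)$ by $M_{l,n}$. □

**Proof of Theorem 4.** Let $E$ be the event that the initial sample induces the given partition, and let $\Pi_E$ be the law of the masses given $E$. Its density with respect to the prior law is at most $1/\varrho$, so $(f_u)$ is tight under $\Pi_E$.

The finitely many species of the initial sample eventually appear more than $\tau$ times in the additional sample. Hence, with probability tending to one, the first $\tau$ coordinates of $\mathbf M_m^{(n)}$ agree with those of a sample of size $m$ drawn under $\Pi_E$.

(i) By Lemma 2(ii), $f_u$ converges in law under $\Pi_E$. The limit law is at most $1/\varrho$ times the law of $f$, and it is invariant under the flow by (A.4). The density of one invariant law with respect to another is invariant.

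(ii) Fix $F$, and put $\xi_s=\tilde F(f_{e^s})-\mathbb E\tilde F(f)$ and $h(s)=\mathbb E[\xi_s\mid E]$. For a bounded interval $I$, two applications of the Cauchy–Schwarz inequality give

$$
\int_Ih^2=\frac1\varrho\,\mathbb E\Big[\mathbb 1_E\int_Ih(s)\xi_s\,ds\Big]\le\varrho^{-1/2}\Big(\int_Ih^2\Big)^{1/2}\Big(\iint_{I^2}(\mathbb E\xi_s\xi_t)^2\,ds\,dt\Big)^{1/4}.
$$

Let $\gamma$ be the covariance function of the stationary process $\tilde F(\Theta_{e^s}f)$. By (A.4), $\mathbb E\xi_{r+s}\xi_{r+t}\to\gamma(s-t)$ as $r\to\infty$. Hence

$$
\limsup_{r\to\infty}\frac1T\int_r^{r+T}h^2\le\frac1\varrho\Big(\frac2T\int_0^T\gamma^2\Big)^{1/2}.
$$

By weak mixing, the right side tends to zero as $T\to\infty$. So the Cesàro means of $h^2$ tend to zero.

Enumerate as $F_1,F_2,\dots$ the functions $F$ with rational parameters, and put

$$
\Delta(m)=\sum_j2^{-j}\big|\mathbb EF_j(\mathbf M_m^{(n)}/a_m)-\mathbb EF_j(\mathbf Y)\big| .
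$$

Convergence in law to $\mathbf Y$ along a sequence is equivalent to $\Delta\to0$ along it. By Lemma 2(i) and the bound on $h$,

$$
\sum_{m\le N}\Delta(m)/m=o(\log N). \tag{A.15}
$$

For a bounded nonnegative sequence, (A.15) is equivalent to convergence to zero outside a set of logarithmic density zero.

(iii) By the spectral characterization of weak mixing [6, Chapter 1], there are a real $\omega$ and a bounded, centered, nonzero complex functional $g$ such that $g(\Theta_{e^s}f)=e^{\mathrm i\omega s}g(f)$ almost surely for each $s$.

Use the prior constructed in the proof of Theorem 1, which satisfies (A.7). For $\varepsilon>0$ choose a bounded continuous $g_\varepsilon$ on $\mathcal C$ with $\mathbb E|g_\varepsilon(f)-g(f)|\le\varepsilon$. Then

$$
\limsup_{s\to\infty}\mathbb E\big|g_\varepsilon(f_{e^s})-e^{\mathrm i\omega s}g(f)\big|\le\varepsilon. \tag{A.16}
$$

Thus $g(f)$ is an $L^1$ limit of functions of the ranked masses. These masses are almost surely determined by the infinite partition [14]. By martingale convergence, $\mathbb E[g(f)\mathbb 1_E]\ne0$ for some finite partition event $E$.

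For small $\varepsilon$, (A.16) keeps $\mathbb E[g_\varepsilon(f_u)\mid E]$ away from $\mathbb Eg_\varepsilon(f)$ for all large $u$. So under $\Pi_E$ no sequence $f_{u_j}$ with $u_j\to\infty$ converges to the prior law of $f$.

If the conclusion of (ii) held, so would (A.15). The logarithmic means of $\sum_k2^{-k}\Delta(2^km)$ would then tend to zero. There would thus be a sequence $m_j\to\infty$ with $\Delta(2^km_j)\to0$ for every $k\ge0$. Lemma 2(ii) would give $f_{m_j}\xrightarrow wf$ under $\Pi_E$, a contradiction. □

**Proof of Corollary 1.** By (6), $G_{22}>0$ implies $G_{11}>0$, so the correlation converges. The integral in (6) contributes $(1-H)\sigma(\mathbb R)/2\ge0$ to $G_{12}$, and nonnegative amounts to the diagonal. A negative limit therefore requires $\kappa>0$ and $\beta=2H<1$. Its square is then at most

$$
\frac{\Sigma_{12}(\beta)^2}{\Sigma_{11}(\beta)\Sigma_{22}(\beta)}
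=\frac{(1-\beta)(2-\beta)^2\,2^{2\beta-8}}{\{1-(1-\beta)2^{\beta-2}\}\{\tfrac12-(2-\beta)(3-\beta)2^{\beta-6}\}} .
$$

Logarithmic differentiation shows that the numerator, $(1-\beta)2^\beta$ and $(2-\beta)(3-\beta)2^\beta$ all decrease on $[0,1)$. The ratio is therefore largest at $\beta=0$, where it equals $2/39$.

Finally, take $H=0$, $\kappa=1-c$ and $\sigma=c\,\delta_0$. As $c$ runs over $[0,1]$, the limiting correlation moves continuously from $-\sqrt{2/39}$ to $1$. By Theorem 3, each of these values is attained by some prior. □
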